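# The Price of a Pilot: Tight Competitive Ratios for A Priori Error Guarantees on Block-Sampled Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

PilotDB (Zhu et al., 2025) uses a pilot query to choose a block sample that meets a requested relative error $\varepsilon$. Its main theorem is asymptotic and does not bound the number of blocks read. We determine how close to optimal that number can be. We consider nonnegative aggregates over joins of $k$ tables, with known caps on what blocks can contribute. Our benchmark is the cheapest correct sampling algorithm *designed for the database at hand*.

We give one procedure with a finite-sample guarantee. For fixed $k$ and confidence, its cost is within a factor $O(\min\{R,\varepsilon^{-1/2}\})$ of the benchmark on every database that meets the caps with a factor of two to spare. Here $R$ measures the imbalance of the caps. For balanced caps the procedure is therefore instance-optimal. For unbalanced caps we show that no algorithm can improve on $\varepsilon^{-1/2}$ in general, even with two tables.

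## 1 Introduction

In approximate query processing, a user names an error and a confidence, and the system decides how much data to read. Three properties are desirable in a theorem about that decision. It should (**G1**) hold at finite sample sizes, (**G2**) cover joins of several sampled tables, and (**G3**) compare the cost with that of every other correct algorithm on the same database.

The main theorem of PilotDB [1, Theorem 3.1] says that a plan derived from a pilot meets the error specification. It rests on normal and Student approximations. Near-optimality is supported only by experiments against an oracle plan [1, §5.5]. Optimal sampling algorithms are known for a single table [2, 3], but they do not exploit the $n^k$ combinations formed by $n$ blocks from each of $k$ tables (Table 1).

| Result | G1 | G2 | G3 |
|---|---|---|---|
| Haas et al. [4] | no | yes | no |
| PilotDB [1] | no | yes | no |
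| Dagum et al. [2], Narayanan et al. [3] | yes | no | yes |
| This paper | yes | yes | yes |

*Table 1: Guarantees for sampling to a prescribed error.*

Our contributions are as follows.

1. We give a procedure with a finite-sample guarantee and an explicit cost $\Lambda$ (§3).
2. We prove that every correct algorithm pays $\Omega(\Lambda/\min\{R,\varepsilon^{-1/2}\})$ on *each individual* instance (§4). This is our main result.
3. We prove that the ratio $\varepsilon^{-1/2}$ is optimal over all caps, and that polynomial dependence on $R$ is necessary (§5).

The longer proofs are in Appendix A. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $k$.

## 2 Overview

We describe the obstacles (§2.1), the queries we cover (§2.2), and the meaning of correctness and optimality (§2.3).

### 2.1 Background and Challenges

**Algorithmic Challenge.** A pilot must bound the variance of a join estimate without costing more than the final query. In a sparse join, most pilot blocks meet no partner.

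**Statistical Challenge.** The variance of a sparse join comes mainly from interactions between tables. Showing that these hurt the usual estimator is not enough. A competitor may know the entire database and use its sample only to verify that nothing has changed. We must construct a change that it cannot see.

### 2.2 Supported Queries

An *instance* $I$ consists of distributions $P_1,\dots,P_k$ on finite sets of blocks and a function $J\ge0$ on $k$-tuples of blocks, called *cells*. As in [1], $J$ is the aggregate over the join of the blocks in the cell. We estimate
$$\mu=\mathbb E J(X_1,\dots,X_k)>0,\qquad X_i\sim P_i\text{ independent}.$$
If $P_i$ is uniform on $N_i$ blocks, the SUM or COUNT equals $\mu\prod_i N_i$. Other distributions represent tables with repeated blocks. Blocks of probability zero are discarded.

For $S\subseteq[k]$, let $J_S=\mathbb E[J\mid X_i,\ i\in S]$. We abbreviate $J_{\{i\}}$ to $J_i$, and similarly elsewhere. *Caps* are numbers $\mathcal B=(B_S)_{S\ne\emptyset}$. The class $\mathcal C(\mathcal B)$ contains the instances with $J_S\le B_S$ everywhere, for every nonempty $S$. We assume $B_T\le B_S$ for $T\subseteq S$, which loses nothing because $J_T$ is an average of $J_S$.

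Caps follow from metadata. Suppose a block of table $i$ has at most $b$ rows, each producing at most $d$ output tuples of value at most $v$. Then $J_i\le bdv/\prod_{j\ne i}N_j$.

If all caps with $|S|\ge2$ equal one number $W$, as is automatic for $k\le2$, we define the *imbalance*
$$R=\max_iB_i\big/\min_iB_i.$$
Otherwise we put $R=\infty$. Thus $R=1$ means one cap for blocks and one for cells.

### 2.3 Error and Cost Semantics

Fix $0<\varepsilon\le1/10$ and write $\Delta=\varepsilon\mu$. An algorithm repeatedly chooses a table and draws a block from it, independently and with replacement. It sees $J$ on all cells formed by its draws, but it sees neither block addresses nor table sizes. Its *cost* is the expected number of draws.

An algorithm is *$\delta$-valid* if, on every instance in $\mathcal C(\mathcal B)$, it halts almost surely and
$$\mathbb P\big[|\hat\mu-\mu|\le\varepsilon\mu\big]\ge1-\delta .$$
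Let $\mathrm{OPT}(I)$ be the infimum of the cost on $I$ over all $1/3$-valid algorithms. These algorithms may be tailored to $I$. The *competitive ratio* of an algorithm is the supremum of its cost divided by $\mathrm{OPT}(I)$ over $I\in\mathcal C(\mathcal B/2)$. So validity is required on the whole class, while costs are compared on instances with a factor of two to spare.

## 3 Query Approximation with Doubling Pilots

**Statistical Intuition.** Let $h_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}J_T$ be the Hoeffding components of $J$ [12], and let $\sigma_S^2=\mathbb Eh_S^2$. Each $h_S$ has mean zero in each of its arguments. With $n$ draws per table, the average of $J$ over the $n^k$ cells has mean $\mu$ and variance $V(n)$, where
$$V(n)=\sum_{S\ne\emptyset}\frac{\sigma_S^2}{n^{|S|}},\qquad \lambda(n)=\max_{S\ne\emptyset}\frac{B_S}{n^{|S|}}.$$
The known quantity $\lambda(n)$ measures how much mass can hide from the sample. Since $\sigma_S^2\le\mathbb EJ_S^2\le B_S\mu$ and $\mu\le B_1$,
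$$V(n)\le2^k\lambda(n)\mu,\qquad \mu\le n\lambda(n).\tag{1}$$
Doubling $n$ divides both $V$ and $\lambda$ by at least two. We double until both are small, estimating $V$ by half-sampling [13].

**Formal Description.** Let $\gamma>0$ be a sufficiently small constant depending on $k$.

**Procedure 1.** For $n=1,2,4,\dots$:

1. *Pilot.* Draw $n$ fresh pairs of blocks from each table. A half-sample selects one block from every pair. Let $\bar U$ and $\hat V$ be the mean and variance of its cell average over all $2^{kn}$ selections.
2. *Final query.* If $\lambda(n)\le\gamma\varepsilon\bar U$ and $\hat V\le(\varepsilon\bar U)^2/200$, draw $n$ fresh blocks per table, return their cell average, and stop.

Report the median of $O(\log(1/\delta))$ independent runs.

No enumeration is needed. The half-sample average is a multilinear polynomial of degree $k$ in the selection signs. Its constant coefficient is $\bar U$, and $\hat V$ is the sum of the squares of the others.

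**Lemma 3.1.** $\mathbb E\hat V=V(n)-V(2n)$ and $\operatorname{Var}\hat V=O(\lambda(n)^2V(n))$.

**Theorem 3.2.** *For $0<\delta\le1/3$, Procedure 1 is $\delta$-valid. Its cost on $I\in\mathcal C(\mathcal B)$ is $O(\Lambda(I)\log(1/\delta))$, where*
$$\Lambda(I)=\max_{S\ne\emptyset}\left(\frac{\sigma_S^2}{\Delta^2}+\frac{B_S}{\Delta}\right)^{1/|S|}.$$

We prove both statements in Appendices A.1 and A.2.

## 4 Lower Bounds on Every Instance

**Theorem 4.1 (Main theorem).** *For every $I\in\mathcal C(\mathcal B/2)$,*
$$\Lambda(I)=O\big(\min\{R,\varepsilon^{-1/2}\}\big)\cdot\mathrm{OPT}(I).$$
*Hence Procedure 1 has competitive ratio $O(\min\{R,\varepsilon^{-1/2}\}\log(1/\delta))$. If $R=1$, then $\mathrm{OPT}(I)=\Theta(\Lambda(I))$.*

For example, take a one-to-one join of two tables with $N\ge2$ blocks, so that $J(x,y)=N\mu\mathbf 1[x=y]$. With $B_1=B_2=2\mu$ and $W=2N\mu$, the optimum is $\Theta(\sqrt N/\varepsilon)$. With only the range bound, that is $B_1=B_2=W$, it is $\Theta(N/\varepsilon)$, which is worse than a scan. Block caps are what make sampling this join useful.

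### 4.1 Hidden Mass and Single Tables

The first lemma extends the two-point arguments of [2]. Its proof is in Appendix A.3.

**Lemma 4.2.** *Let $I\in\mathcal C(\mathcal B/2)$. Then $\mathrm{OPT}(I)\ge1/3$, and for all $S\neq\emptyset$ and all $i$,*
$$\mathrm{OPT}(I)=\Omega\big((B_S/\Delta)^{1/|S|}+\sigma_i^2/\Delta^2\big).$$

Letting the caps grow shows that some quantitative assumption is necessary. The sub-Gaussian hypothesis of [1] holds for every finite table, so it cannot by itself support a finite-sample guarantee in this model.

### 4.2 Pairs of Tables

**Why Direct Perturbation Fails.** For an equality join, one can reweight both tables with shared random signs, following Paninski [14]. If the join graph is a good expander, however, bounded reweighting barely moves $\mu$. Unbounded reweighting can violate the caps.

**Our Approach.** We first replace one table by a random set of weighted blocks, and remove the blocks that this overloads in the other tables. Harris's inequality shows that the change is invisible. On the resulting instance, bounded reweighting succeeds. We obtain the weights from a Gaussian vector built from the singular value decomposition of the join matrix.

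**Proposition 4.3.** *Let $R<\infty$ and $I\in\mathcal C(\mathcal B/2)$. For $i\ne j$,*
$$\mathrm{OPT}(I)=\Omega\big(\|J_{ij}\|_2/(R\Delta)\big).$$

The proof is in Appendix A.4.

*Proof of Theorem 4.1.* Lemma 4.2 handles all cap terms of $\Lambda$, and the variance terms with $|S|=1$. For $|S|\ge2$ we have $\sigma_S^2/\Delta^2\le\varepsilon^{-1}B_S/\Delta$, which gives the factor $\varepsilon^{-1/2}$.

Now let $R<\infty$. Proposition 4.3 handles $|S|=2$. For $|S|\ge3$, Lemma 4.2 gives
$$\sigma_S^2/\Delta^2\le(W/\Delta)(B_1/\Delta)=O(\mathrm{OPT}^3)=O(\mathrm{OPT}^{|S|}).$$
Finally, $\mathrm{OPT}=O(\Lambda)$ by Theorem 3.2. ∎

## 5 The Price of Unbalanced Caps

The loss for unbalanced caps is shared by all algorithms.

**Theorem 5.1.** *For every $k\ge2$ and $\varepsilon\le1/10$, there are caps with $R=\lceil1/\varepsilon\rceil^7$ under which every $1/3$-valid algorithm has competitive ratio $\Omega(\varepsilon^{-1/2})$.*

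**Intuition.** We add a coarse join on clusters of keys to a fine join on individual keys. The coarse join is cheap to estimate. Together with the tight cap on the second table, its value certifies that the first table is not concentrated on a few keys. An algorithm that knows the instance can then deduce the value of the fine join. An algorithm that must be fast on all such instances needs about $\varepsilon^{-2}$ fine matches. Appendix A.5 gives the proof.

## 6 Related Work

**Sampling for Joins.** Lipton et al. [5] sample adaptively using a bound on each sample's contribution. Haas et al. [4] study the cell average and asymptotically efficient stopping rules. PilotDB [1] allows unequal sampling rates and runs as middleware. Recent inequalities for U-statistics and exchangeable tensors [10, 11] control specific estimators, whereas our lower bounds apply to all algorithms.

**Instance Optimality.** The closest results are those of Dagum et al. [2] and Narayanan et al. [3], from whom we take the benchmark. They cover $k=1$, where [2] also obtains the optimal dependence on $\delta$. Adar [6] treats the $L_2$ norm of a distribution, which corresponds to an equality self-join. Abo-Khamis et al. [7] use preprocessed tables, and Bhattacharya et al. [8] use weighted sampling.

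**Lower-Bound Techniques.** Bounding the chi-squared divergence of a mixture is Ingster's method [16]. Hiding a random subsample below the birthday threshold is standard in distribution testing. Kim et al. [9] prove an asymptotic second-order minimax bound for U-statistics over a class of distributions. Proposition 4.3 holds at each instance separately.

## 7 Conclusion

At fixed confidence, the best competitive ratio for an a priori guarantee on a join is $\Theta(1)$ under balanced caps and $\Theta(\varepsilon^{-1/2})$ under worst-case caps. These results concern one nonnegative aggregate in the model of §2.3. Our procedure uses several pilots, and we have neither optimized its constants nor measured its speed. We leave open the optimal dependence on $\delta$, the exponent of $R$ (between $1/14$ and $1$), and instances without slack in the caps.

## A Proofs

### A.1 Proof of Lemma 3.1

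Write $V=V(n)$ and $\lambda=\lambda(n)$. A random half-sample average has variance $V$, and $\bar U$ has variance $V(2n)$. The law of total variance gives the first claim.

Let $U_1,\dots,U_4$ come from four independent selections on the same pilot. Put $A=U_1-U_2$ and $A'=U_3-U_4$. Since $\mathbb EA=\mathbb EA'=\mathbb EAA'=0$,
$$4\operatorname{Var}\hat V=\operatorname{Cov}(A^2,A'^2)=\kappa(A,A,A',A'),$$
where $\kappa$ is the joint cumulant.

Call the $kn$ pairs of blocks *slots*. Each $U_r-\mu$ is a sum of terms $\xi=n^{-|S|}h_S$, evaluated at the selected blocks of one slot per table in $S$. Expand $\kappa$ into cumulants of four such terms. Slots are independent, so a cumulant vanishes unless its terms are connected through shared slots.

There are $O(1)$ patterns of sets and slot coincidences, and a pattern with $m$ distinct slots occurs at most $n^m$ times. It therefore suffices to bound each connected cumulant by $O(\lambda^2Vn^{-m})$. Such a cumulant is a fourth moment minus three products of second moments.

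*Products.* The product $\mathbb E\xi_1\xi_2\cdot\mathbb E\xi_3\xi_4$ vanishes unless $\xi_1,\xi_2$ use the same slots and so do $\xi_3,\xi_4$. Connectedness then gives $m\le|S_1|+|S_3|-1$. By (1), the product is at most
$$\sigma_{S_1}^2\sigma_{S_3}^2n^{-2|S_1|-2|S_3|}\le V^2n^{-m-1}\le2^k\lambda^2Vn^{-m}.$$

*Fourth moment.* Condition on the selections. The terms now involve $m'\ge m$ independent draws, and the moment vanishes if some draw occurs in only one term. Otherwise, join two terms when they share a draw. If the resulting graph is two disjoint edges, the preceding bound applies.

In the remaining case the graph is connected. Let $\xi_1,\xi_2$ be leaves of a spanning tree, and use $|\xi_1\xi_2|\le(\xi_1^2+\xi_2^2)/2$. By symmetry, consider $\mathbb E\,\xi_1^2|\xi_3\xi_4|$. These three terms cover all $m'$ draws. They can be ordered, starting from $\xi_1$, so that each later term shares a nonempty set $T$ of its arguments with earlier ones. Now
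$$\mathbb E\big[|h_S|\mid X_T\big]\le\sum_{S'\subseteq S}J_{S'\cap T}\le2^kB_T .$$
So integrating out the new arguments of a later term gives a factor of at most $2^k\lambda n^{-|S\setminus T|}$. Integrating in reverse order bounds the moment by $4^k\lambda^2\sigma_{S_1}^2n^{-|S_1|-m'}\le4^k\lambda^2Vn^{-m}$. ∎

### A.2 Proof of Theorem 3.2

*Validity.* Call a round *early* if $\lambda(n)>40\gamma\Delta$. By Markov's inequality, a round stops with probability at most $\gamma\Delta/\lambda(n)$. These bounds sum to at most $1/20$ over the early rounds.

Over the other rounds, $\sum\lambda(n)\le80\gamma\Delta$. Chebyshev's inequality and (1) give
$$\mathbb P\big[|\bar U-\mu|>\mu/2\big]=O(\lambda(n)/\mu).$$
Whenever $V(n)>\Delta^2/20$, Lemma 3.1 gives
$$\mathbb P\big[\hat V<V(n)/4\big]=O(\lambda(n)^2/\Delta^2).$$
For small $\gamma$, all these probabilities sum to at most $1/20$.

Outside these events, stopping with $V(n)>\Delta^2/20$ is impossible, since it would give $V(n)\le4\hat V\le9\Delta^2/200$. The final query then fails with probability at most $1/20$. One run thus fails with probability at most $0.15$, and the median reduces this to $\delta$.

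*Cost.* For $n\ge C\Lambda$ with $C$ large, $\lambda(n)\le\gamma\Delta/2$ and $V(n)\le\Delta^2/10^4$. Such a round stops if $\bar U\ge\mu/2$ and $\hat V\le\Delta^2/800$, which has probability at least $3/4$. Rounds are independent and their sizes double, so one run costs $O(\Lambda)$. ∎

### A.3 Proof of Lemma 4.2

The probability $q$ that an algorithm draws nothing is the same for all instances. The functions $J$ and $J/2$ have disjoint sets of acceptable answers, so $4/3\le q+2(1-q)$. Hence $\mathrm{OPT}\ge1/3$.

Take a valid algorithm of cost at most $2\,\mathrm{OPT}(I)$ on $I$, and reduce its failure probability to $\eta$ by taking a median. Let $\mathcal A$ be the event that it stops within $n$ draws with an answer in $[\mu-\Delta,\mu+\Delta]$. This event depends only on private coins and on the array of values formed by $n$ draws per table. For $n\ge C\eta^{-2}\mathrm{OPT}(I)$,
$$\mathbb P_I[\mathcal A]\ge1-2\eta,\qquad \mathbb P_{I'}[\mathcal A]\le\eta\quad\text{if }I'\in\mathcal C(\mathcal B),\ |\mu'-\mu|\ge3\Delta.\tag{2}$$
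The first bound uses Markov's inequality. The second holds because the acceptable answers are disjoint. Take $\eta=1/10$ and $n=O(\mathrm{OPT})$. The array laws of $I$ and any such $I'$ are then at total variation distance at least $0.7$.

*Caps.* Let $m=\lfloor B_S/(6\Delta)\rfloor\ge3$. Split each block of each table in $S$ into $m$ equally likely copies, numbered modulo $m$. Add $B_S/2$ to $J$ on the cells whose numbers sum to zero.

The mean rises by $B_S/(2m)\in[3\Delta,6\Delta]$. A marginal $J_T$ rises by at most $B_S/2$ if $T\supseteq S$, and by at most $6\Delta$ otherwise. Both amounts are at most $B_T/2$, so the caps hold. The two arrays can be coupled to differ with probability at most $n^{|S|}/m$. Thus $n^{|S|}\ge0.7m$.

*Single tables.* If $\sigma_i^2\le2\Delta B_i$, the preceding bound suffices. Otherwise multiply $P_i$ by $1+3\Delta(J_i-\mu)/\sigma_i^2\in[1/4,7/4]$. The caps hold and the mean rises by $3\Delta$. The chi-squared divergence of the draws is $(1+9\Delta^2/\sigma_i^2)^n-1$, which must be $\Omega(1)$. ∎

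### A.4 Proof of Proposition 4.3

**Tools.** Let $\Pi$ be a Poisson process of intensity $\nu$ on a finite set.

- *Mecke's formula* [17]. For $u\ge0$, the expected sum of $u(x_1,\dots,x_n,\Pi)$ over ordered tuples of distinct points of $\Pi$ is $\sum_{x}\prod_i\nu(x_i)\,\mathbb Eu(x,\Pi+\sum_i\delta_{x_i})$.
- *Harris's inequality* [18]. Nonnegative decreasing functions of independent real variables satisfy $\mathbb E\prod u_i\ge\prod\mathbb Eu_i$.
- *Poisson concentration.* If adding a point at $x$ changes $u(\Pi)$ by at most $c(x)$, then
$$\log\mathbb Ee^{u-\mathbb Eu}\le\sum_x2\nu(x)(\cosh c(x)-1).\tag{3}$$
For one Poisson count $N$ with independent copy $N'$, Jensen's inequality and symmetry bound the expectation by $\mathbb E\cosh(c(N-N'))=e^{2\nu(\cosh c-1)}$. Revealing the counts one at a time gives (3).
- *Gaussian inequalities.* Let $G,\tilde G$ be independent $N(0,\Sigma)$ vectors, and let $u$ be smooth and Lipschitz. The Poincaré inequality [18] states $\operatorname{Var}u(G)\le\mathbb E\nabla u^\top\Sigma\nabla u$. The Maurey–Pisier inequality [19] states $\mathbb Ee^{u(G)-\mathbb Eu(G)}\le\mathbb Ee^{(\pi/2)\nabla u(G)\cdot\tilde G}$.

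**Setup.** Number the two tables 1 and 2. Put $F=J_{12}$, $s=\|F\|_2$ and $B=\max_iB_i$. If the proposition fails, there is a sequence of errors, caps and instances, with $k$ fixed, along which
$$\theta=R\Delta\,\mathrm{OPT}/s\to0 .$$
All limits refer to this sequence. Set $n=\lceil\theta^{-1/2}\mathrm{OPT}\rceil$ and $\beta=\theta^{1/2}/R^2$. Then (2) holds with $\eta=o(1)$. Lemma 4.2 gives $B=o(n\Delta)$ and $W=o(n^2\Delta)$. Consequently
$$R^2\beta\to0,\qquad \Delta=o(\sqrt\beta s/n),\qquad B=o(s),\qquad RW=o(ns).\tag{4}$$

Define $w(x)=\mathbb EF(x,X_2)^2/s^2$ and $v(y)=\mathbb EF(X_1,y)^2/s^2$. Both have mean 1 and are at most $WB/s^2$. After exchanging the two tables if necessary,
$$M(x,y)=F(x,y)\mathbf 1[w(x)\ge v(y)]$$
satisfies $\|M\|_2^2\ge s^2/2$. Put $a(x)=\beta(1+w(x))/n^2$ and $a^*=\max_x a(x)$. The estimates above give
$$\mathbb Ea=2\beta/n^2,\qquad Rna^*=o(1),\qquad a^*W=o(\min_jB_j).\tag{5}$$

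**Step 1: Coarsening.** Let $\Pi$ be a Poisson process on table 1 with intensity $P_1(x)/a(x)$. For a block $y$ of table $j\ge2$, define its load
$$\ell_j(y)=\sum_{x\in\Pi}a(x)J_{1j}(x,y).$$
Let $\psi$ equal 1 on $[0,0.55]$, equal 0 on $[0.6,\infty)$, and be linear in between. Put
$$\psi_j(y)=\psi(\ell_j(y)/B_j),\qquad \phi_j(y)=\psi_j(y)/\mathbb E_\Pi\psi_j(y).$$
The load has mean at most $B_j/2$ and variance at most $a^*WB_j=o(B_j^2)$. So $\mathbb P[\psi_j(y)<1]=o(1)$ uniformly, even after one point is added to $\Pi$. In particular, $\phi_j\le1+o(1)$.

Let $Z_1=\sum_{x\in\Pi}a(x)$, let $Z_j=\sum_yP_j(y)\phi_j(y)$ for $j\ge2$, and let $Z=\prod_jZ_j$. Define an instance $\tilde I$ with the same function $J$. Its first table consists of the points of $\Pi$, with probabilities $p_x=a(x)/Z_1$. Its $j$th table has distribution $\phi_jP_j/Z_j$. If $Z=0$, set all probabilities under $\tilde I$ to zero.

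Each $Z_j$ has mean 1 and changes by $O(Ra(x))$ when a point is added at $x$. By (3)–(5), $\mathbb E\cosh(n(Z_j-1))=1+o(1)$, so $Z_j\to1$ in probability. Likewise $Y=n\sum_j(Z_j-1)$ satisfies $\mathbb Ee^{2Y}\le e^{O(R^2\beta)}$. Since $Z^n\le e^Y$ and $\mathbb Ee^Y\ge1$,
$$\mathbb E(Z^n-1)_+\le(\mathbb Ee^{2Y}-1)^{1/2}=o(1).\tag{6}$$

**Step 2: Coarsening is invisible.** Fix a sequence of blocks $x_1,\dots,x_n$ of table 1, and $y_{j,1},\dots,y_{j,n}$ of each table $j\ge2$. Consider $Z^n$ times the probability of drawing these sequences under $\tilde I$. Keep only the terms that use distinct points of $\Pi$, and apply Mecke's formula. The expectation is at least the probability of the sequences under $I$, multiplied by
$$\mathbb E\prod_{j,b}\phi_j^+(y_{j,b})\ \ge\ \prod_{j,b}\mathbb E\phi_j^+(y_{j,b})\ \ge\ 1-\sum_{i,j,b}\frac{40\,a(x_i)J_{1j}(x_i,y_{j,b})}{B_j}.$$
Here $\phi_j^+$ is $\phi_j$ evaluated at $\Pi+\sum_i\delta_{x_i}$, with its denominator unchanged. The first inequality is Harris's. The second holds because $\psi$ is 20-Lipschitz and $\mathbb E\psi_j\ge1/2$.

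Under $I$, the last sum has mean $O(Rn^2\mathbb Ea)=o(1)$. Therefore $\mathbb E\big[Z^n\mathbb P_{\tilde I}[\mathcal A]\big]\ge\mathbb P_I[\mathcal A]-o(1)$. By (6), $\mathbb E\,\mathbb P_{\tilde I}[\mathcal A]\to1$.

**Step 3: The interaction survives.** Let $q$ be the distribution of table 2 in $\tilde I$, and let $\tilde F$ be the $\{1,2\}$-marginal of $\tilde I$. Put $\Gamma^0=\sqrt\beta M/(10ns)$, which is uniformly $o(1)$. Call $y$ *light* if $\sum_{x\in\Pi}\Gamma^0(x,y)^2\le1$, and let $\Gamma_{xy}=\Gamma^0(x,y)\mathbf 1[y\text{ light}]$. The sum defining lightness has mean
$$\frac1{100}\,\mathbb E\frac{M(X_1,y)^2}{(1+w(X_1))s^2}\le\frac{v(y)}{100(1+v(y))}\le\frac1{100}.$$
Thus $y$ fails to be light with probability at most $1/100+o(1)$, even after one point is added.

Consider
$$\mathcal E=\sum_{x\in\Pi}a(x)\,\mathbb E_{X_2,\dots,X_k}\big[M(x,X_2)J(x,X_2,\dots,X_k)\big],$$
where the inner expectation is under $I$. It has mean $\|M\|_2^2$ and variance at most $a^*WBs^2=o(s^4)$. Discard the cells where $X_2$ is not light or some $\psi_j(X_j)<1$. By Mecke's formula, their expected contribution is at most $(1/100+o(1))\|M\|_2^2$. So they contribute at most $\|M\|_2^2/4$ with probability at least $0.9$. On the remaining cells, every $\phi_j\ge1$.

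The sums $\sum_{x\in\Pi}a(x)^2$ and $\sum_{x\in\Pi}a(x)w(x)$ have means $2\beta/n^2$ and 1. Each is at most ten times its mean with probability at least $0.9$.

We may therefore fix $\Pi$ so that these three events hold, $\mathcal E=(1+o(1))\|M\|_2^2$, all $Z_j=1+o(1)$, and $\mathbb P_{\tilde I}[\mathcal A]=1-o(1)$. Surviving blocks have load below $0.6B_j$, so $\tilde J_j\le0.7B_j$ for all $j$. Write $\rho^2=\sum_xp_x^2$. With norms and inner products in $L^2(p\otimes q)$, we obtain
$$\sum_yq_y\Gamma_{xy}^2\le p_x,\qquad\sum_x\Gamma_{xy}^2\le1,\tag{7}$$
$$\rho=O(\sqrt\beta/n),\qquad\|\tilde F\|=O(s),\qquad\langle\Gamma,\tilde F\rangle\ge\frac{\sqrt\beta s}{40n}.\tag{8}$$

**Step 4: Gaussian reweighting.** Define the matrices
$$L=(\sqrt{p_xq_y}\,\Gamma_{xy}),\qquad K_1=(LL^\top)^{1/2}+\operatorname{diag}(p),\qquad K_2=L^\top K_1^{-1}L .$$
By the Schur complement criterion, $\begin{pmatrix}K_1&L\\L^\top&K_2\end{pmatrix}$ is positive semidefinite. Let $(\sqrt{p_x}G_x,\sqrt{q_y}H_y)$ be a centered Gaussian vector with this covariance. Then $\operatorname{Cov}(G_x,H_y)=\Gamma_{xy}$.

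By (7), $\|L\|_F\le\rho$ and $((LL^\top)^{1/2})_{xx}\le\sqrt{(LL^\top)_{xx}}\le p_x$. Inversion reverses the positive semidefinite order, so
$$K_2\preceq L^\top\operatorname{diag}(p)^{-1}L,\qquad K_2\preceq L^\top\big((LL^\top)^{1/2}+\min_xp_x\cdot\mathrm{Id}\big)^{-1}L\preceq(L^\top L)^{1/2}.$$
It follows that
$$\operatorname{Var}G_x\le2,\qquad\operatorname{Var}H_y\le1,\qquad\|K_1\|_F,\ \|K_2\|_F\le2\rho.\tag{9}$$

Put $f=(\sin G-\mathbb E_p\sin G)/20$ and $g=(\sin H-\mathbb E_q\sin H)/20$. Form four instances from $\tilde I$ by replacing $p,q$ with $(1\pm f)p$ and $(1\pm g)q$. All four lie in $\mathcal C(\mathcal B)$. Indeed, their means are positive, their block marginals are at most $1.1^2\cdot0.7B_j$, and $J\le W$.

**Step 5: Reweighting is invisible.** Fix the signs, and average the law of the draws over $(G,H)$. Let primes denote an independent copy. The chi-squared divergence of this mixture from the law under $\tilde I$ satisfies
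$$1+\chi^2=\mathbb E\,(1+\langle f,f'\rangle_p)^n(1+\langle g,g'\rangle_q)^n\le\big(\mathbb Ee^{2n\langle f,f'\rangle_p}\,\mathbb Ee^{2n\langle g,g'\rangle_q}\big)^{1/2}.$$

Apply the Maurey–Pisier inequality to the first factor, in $G$ and then in $G'$. The conditional means vanish because sine is odd. We obtain the bound $\mathbb Ee^{z^\top Cz'}$, where $z,z'$ are fresh independent standard Gaussian vectors and
$$C=\frac{\pi^2n}{800}K_1^{1/2}TK_1^{1/2}.$$
Here $T$ is a product of two diagonal matrices of cosines and the centering projection, so $\|T\|_{\rm op}\le1$. Hölder's inequality for Schatten norms gives $\|C\|_F=O(n\|K_1\|_F)=o(1)$, uniformly in $G,G'$. Hence $\mathbb E_{z,z'}e^{z^\top Cz'}=\det(\mathrm{Id}-C^\top C)^{-1/2}=1+o(1)$. The same argument applies to $g$, so $\chi^2=o(1)$.

Thus, with probability $1-o(1)$, all four instances give $\mathcal A$ probability at least $1/2$. By (2), their means then lie within $3\Delta$ of $\mu$. The alternating sum of these means is $4Q$, where
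$$Q=\sum_{x,y}p_xq_yf_x\tilde F(x,y)g_y .$$
Therefore $\mathbb P[|Q|\le3\Delta]\to1$.

**Step 6: The mean moves.** Let $F^\circ=\tilde F-\tilde J_1-\tilde J_2+\tilde\mu$. Then $400Q=\langle F^\circ,\sin G\otimes\sin H\rangle$, with $|F^\circ-\tilde F|\le2B$ and $\|F^\circ\|\le\|\tilde F\|$. By (7) and (9),
$$\mathbb E\sin G_x\sin H_y=e^{-(\operatorname{Var}G_x+\operatorname{Var}H_y)/2}\sinh\Gamma_{xy}\in[e^{-3/2}\Gamma_{xy},\,2\Gamma_{xy}].$$
Since $\tilde F\ge0$ and $\|\Gamma\|\le\rho$, (4) and (8) give
$$400\,\mathbb EQ\ge e^{-3/2}\langle\Gamma,\tilde F\rangle-4B\rho=\Omega(\sqrt\beta s/n).$$

Regard $F^\circ$ as an integral operator. Apply the Poincaré inequality first to $Q$, and then to each coordinate of the centered vectors $F^\circ\sin H$ and $F^{\circ*}\sin G$:
$$\begin{aligned}\operatorname{Var}(400Q)&\le2\|K_1\|_{\rm op}\mathbb E\|F^\circ\sin H\|_{L^2(p)}^2+2\|K_2\|_{\rm op}\mathbb E\|F^{\circ*}\sin G\|_{L^2(q)}^2\\&\le4\|K_1\|_{\rm op}\|K_2\|_{\rm op}\|F^\circ\|^2=O(\beta s^2/n^2).\end{aligned}$$
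Cantelli's inequality gives $\mathbb P[Q\ge\mathbb EQ/2]=\Omega(1)$. But $\mathbb EQ/\Delta\to\infty$ by (4), which contradicts Step 5. ∎

### A.5 Proof of Theorem 5.1

**Instances.** Put $m=\lceil1/\varepsilon\rceil$, $\alpha=m^{-7}$ and $\tau=\varepsilon/100$. Let $D$ be a sufficiently large multiple of $m$. Divide the keys $[D]$ into clusters of size $m$, and write $x\sim y$ for keys in the same cluster.

Table 1 gives probability $\alpha/D$ to each key and $1-\alpha$ to an extra block 0. Table 2 is uniform on $[D]$. Each further table has one block. For $t\in\{0,1\}^D$, define $I^t$ by
$$J^t(x,y)=\underbrace{\frac D\alpha t_y\mathbf 1[x=y]}_{\text{fine term}}+\underbrace{\frac D{\alpha m}\mathbf 1[x\sim y]}_{\text{coarse term}}+\operatorname{tag}(x,y).$$
The tag is a fixed injection into $(0,\tau)$. The other two terms are integers, so the fractional part of $J^t$ identifies $(x,y)$.

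Write $\langle\cdot\rangle$ for the average over $[D]$. Then $\mu$ is within $\tau$ of $1+\langle t\rangle$. Choose $B_1=6/\alpha$, $B_j=6$ for $j\ge2$, and $W=6D/\alpha$. Every $I^t$ lies in $\mathcal C(\mathcal B/2)$, and $R=m^7$. Set
$$n_0=\sqrt{Dm/\alpha}=m^4\sqrt D.$$

**Every algorithm pays $\Omega(\sqrt m\,n_0)$ on some $I^t$.** Draw the bits of $t$ independently, all with mean $1/2+3\varepsilon$ or all with mean $1/2-3\varepsilon$. With probability at least $0.99$, comparing an acceptable answer with $3/2$ identifies the case. Suppose a valid algorithm costs at most $T$ on every $I^t$. Amplification and Markov's inequality then identify the case with probability $0.9$ from $n=O(T)$ draws per table.

The array reveals only the bits of keys drawn in both tables. Their expected number is at most $n^2\alpha/D$, and each contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence. Pinsker's inequality gives $T=\Omega(\sqrt{D/\alpha}/\varepsilon)=\Omega(\sqrt m\,n_0)$.

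**Reduction to a check.** It remains to show that $\mathrm{OPT}(I^t)=O(n_0)$. We give a check with $O(n_0)$ draws that accepts $I^t$ and rejects every $I'\in\mathcal C(\mathcal B)$ with $|\mu'-\mu|>\varepsilon/2$, each with probability at least $2/3$.

This suffices. In round $r$, take a majority of $O(r)$ checks, with error at most $10^{-r}$, and output $\mu$ on acceptance. That answer is acceptable whenever $|\mu'-\mu|\le\varepsilon/2$. After sufficiently many rejections, run Procedure 1 with $\delta=1/6$. The resulting algorithm is $1/3$-valid and costs $O(n_0)$ on $I^t$.

**The check.** Draw one anchor block per table. To label a block of table 1 or 2, decode the tag of the cell it forms with the other tables' anchors. Use label 1 if decoding fails. Given the anchors, labels are fixed functions of blocks.

Call a cell *faulty* if its value $J'$ differs from $J^t$ at its labels. For $i\in[D]$, let $\alpha f_i/D$ and $g_i/D$ be the probabilities of label $i$ in tables 1 and 2. Let $A_1$ and $A_2$ be the means of the fine and coarse terms, evaluated at the labels and set to zero on faulty cells. Define $F_1=J'\mathbf 1[\text{faulty}]$, and let $F_2$ equal $D/\alpha$ on the faulty cells whose two labels are the same key $i$ with $f_i\le12m$ and $g_i\le2$. Elsewhere $F_2=0$.

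We test four conditions using fresh draws. Each test accepts $I^t$, and rejects when its condition fails, with probability at least $0.95$.

1. *$\langle|g-1|\rangle\le\tau/m$.* Uniformity on $[D]$ can be tested against $\ell_1$ distance $\zeta$ with $O(\sqrt D/\zeta^2)$ samples [14, 15]. Here this is $O(n_0)$.
2. *$|\langle f\rangle-1|\le\tau$ and $|\langle ft\rangle-\langle t\rangle|\le\tau$.* Empirical frequencies suffice, with a number of draws independent of $D$.
3. *$A_2\ge1-\tau$.* The function defining $A_2$ is at most $J'$, so it obeys the caps. Run Procedure 1 on it with error $\tau/3$ and $\delta=1/100$. Accept if it returns at least $1-\tau/3$ within $Cn_0$ draws. On $I^t$ this function has mean 1, second moment $D/(\alpha m)$, and $\Lambda=O(n_0)$. If $A_2=0$, the procedure never returns.
4. *$\mathbb EF_1\le\tau$ and $\mathbb EF_2\le\tau$.* Draw $n=Cn_0$ blocks per table and reject if any cell is faulty. Both functions are at most $W$ and have block marginals at most $6/\alpha$. If either mean exceeds $\tau$, then (1) and Chebyshev's inequality bound the probability of seeing no faulty cell by $2^k\tau^{-1}\max\{W/n^2,\,6/(\alpha n)\}\le1/20$.

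**The conditions determine the mean.** Assume all four hold. Let $\bar f_i$ be the average of $f$ over the cluster of $i$. Applying the cap $B_2=6$ to each block of table 2 gives
$$A_1\le\langle g\min\{6,ft\}\rangle\le\langle t\rangle+7\tau,$$
$$A_2\le\langle g\min\{6,\bar f\}\rangle\le\langle\min\{6,\bar f\}\rangle+6\tau\le1+7\tau.$$
Conditions 2 and 3 now give $\langle(\bar f-6)_+\rangle\le8\tau$. A key with $f_i>12m$ lies in a cluster where $\bar f>12$, and there $\bar f\le2(\bar f-6)$. Hence $\langle f\mathbf 1[f>12m]\rangle\le16\tau$. Since $|g\mathbf 1[g\le2]-1|\le|g-1|$,
$$A_1\ge\big\langle fgt\,\mathbf 1[f\le12m,\ g\le2]\big\rangle-\mathbb EF_2\ge\langle ft\rangle-16\tau-12\tau-\tau\ge\langle t\rangle-30\tau .$$
Tags and faulty cells contribute at most $2\tau$, so $A_1+A_2\le\mu'\le A_1+A_2+2\tau$. It follows that $|\mu'-\mu|\le32\tau<\varepsilon/2$.

The check is therefore correct, and every valid algorithm has competitive ratio $\Omega(\sqrt m)=\Omega(\varepsilon^{-1/2})$. ∎
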